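\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Bayesian Risk MDPs Are Optimally Conservative\\ with Adaptive Streaming Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the infinite-horizon Bayesian risk MDP (BRMDP), whose Dirichlet posterior is updated with observations from an unknown and possibly adaptive behavior policy. BRMDP applies a risk functional at every transition, and the resulting conservativeness is usually viewed as the price of having a Bellman equation. We show that adaptive data make it necessary. Suppose that adaptivity can change the number of observations at each state by at most a factor $K$. With one pessimistic pseudo-observation per state-action pair and with VaR or CVaR at level $\alpha$, the BRMDP value of a given policy exceeds its true value with probability $O(\sqrt K\,\alpha\log^4(1/\alpha))$. This holds for every number of states, discount factor and sample size. At a fixed confidence level, the leading term of the resulting safety margin is $(1+o(1))\sqrt{\log K}$ times the sum of the state-wise standard errors, as $K\to\infty$. We prove that no valid lower confidence bound of any kind has a smaller leading constant. For procedures that use only transition counts, the same lower bound holds near every MDP in which many states contribute to the error. In particular, the non-nested Bayesian risk at a fixed level is not robust to adaptive observations.
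\end{abstract}

\section{Introduction}

In model-based reinforcement learning (RL), a policy is evaluated in a Markov decision process (MDP) that has been estimated from data. The estimate may overstate the performance in the real environment, so a cautious decision maker subtracts a safety margin. If the margin is too small, the reported value cannot be trusted. If it is too large, good policies are discarded. Robust MDPs \cite{iyengar,nilim} obtain a margin from the worst model in an ambiguity set. Bayesian risk optimization \cite{wu} obtains one by applying a risk functional to a posterior distribution.

The Bayesian risk MDP (BRMDP) was introduced in \cite{lin}. Wang and Zhou \cite{wz23} gave an infinite-horizon version with Dirichlet posteriors, along with a Q-learning algorithm for observations that arrive in a stream from a behavior policy the agent does not control. They argued that BRMDP balances robustness against conservativeness. Their evidence is a bound of order $|\calS|^{3/2}\alpha^{-1/2}\bar O^{-1/3}$ on the distance between the BRMDP value and the true value \cite[Theorem 2.3]{wz23}, where $\alpha$ is the risk level and $\bar O$ is the smallest number of observations at a state. This bound does not give the sign of the error, and it does not say whether a smaller margin would be enough. The sign was later identified asymptotically, for independent samples in \cite{wz25} and for an on-policy trajectory in \cite{song}.

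There is good reason to suspect that the margin is too large. BRMDP is \emph{nested}: the risk functional is applied at each transition, so the margins of all states add up. Independent errors would partly cancel. The \emph{non-nested} formulation \cite{delage}, which applies the risk functional once to the value, benefits from this cancellation, and its margin can be smaller by a factor $\sqrt{|\calS|}$. The same objection has been raised against rectangular ambiguity sets \cite{mannor}. Accordingly, \cite{lobo} and \cite{song} treat the nested value as a tractable surrogate for the non-nested one. They show by a union bound that it is a lower bound with \emph{posterior} probability $1-\delta$ when $\alpha$ is about $\delta/|\calS|$.

The cancellation, however, depends on how the data were collected. Suppose an operator keeps testing the states whose first outcomes were poor and leaves the others alone. Then the sample means at all states are biased upward. The bias of adaptively collected means is well known \cite{shin}, and adaptivity is known to have a dimension-dependent cost in linear regression \cite{lattimore,linying}. In this paper we determine its cost for policy evaluation and show that BRMDP matches that cost, including the leading constant. The question of finding the least conservative procedure with a given out-of-sample guarantee follows \cite{vanparys}, which studies independent data in the large deviations regime.

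On a related note, efficient estimators and bootstrap intervals for tabular policy evaluation are available under assumptions on the data-generating process \cite{yin,su}. Finite-sample bounds that tolerate unknown data collection have been built from Bellman residuals \cite{feng} and from confidence sequences for each transition distribution \cite{kueffner}. For a single mean and a fixed sample size, the Dirichlet quantile with one pessimistic pseudo-observation is Gaffke's bound \cite{gaffke}, whose validity was proved in \cite{vlassis}. Our failure state mirrors the optimistic pseudo-state of \cite{tiapkin}. Our proofs use betting martingales \cite{waudby}, a version of the absorbing-state device of \cite{agarwal}, and the total variance argument of \cite{azar}.

To summarize, we prove three results. First, BRMDP gives a frequentist lower bound on the true value under adaptive streaming observations, at a risk level that depends on the amount of adaptivity but not on the number of states or the horizon (Theorem \ref{thm:robust}). Second, we bound its margin in finite samples, with an explicit leading constant (Theorem \ref{thm:margin}). Third, no procedure with the same guarantee can improve this constant as the amount of adaptivity grows (Theorems \ref{thm:lower} and \ref{thm:local}).

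\section{Preliminary and Problem Statement}

\subsection{Standard Policy Evaluation}

Let $\mathcal M^c=(\calS,\calA,\mathcal P^c,r,\gamma)$ be a finite MDP with discount factor $\gamma\in(0,1)$, known reward $r(s,a,s')$ and unknown transition probabilities $\mathcal P^c=\{p^c_{s,a}\}$. After an affine change of the reward we assume $0\le r\le 1-\gamma$, so that all true values lie in $[0,1]$.

Fix a deterministic policy $\pi$ and an initial distribution $\nu$. Write $V(\nu)=\sum_s\nu(s)V(s)$ and
\[
p_s=p^c_{s,\pi(s)},\qquad f_s^V(x)=r(s,\pi(s),x)+\gamma V(x).
\]
We denote by $p_sf$ and $\sigma_s(f)$ the mean and the standard deviation of $f$ under $p_s$. The true value function satisfies $V^{c,\pi}(s)=p_sf_s^{V^{c,\pi}}$. Let
\[
d_s=\sum_{k\ge0}\gamma^k\,\P(s_k=s\mid s_0\sim\nu,\pi),\qquad \sigma_s=\sigma_s\big(f_s^{V^{c,\pi}}\big).
\]
A \emph{profile} is a vector $m=(m_s)_{s\in\calS}$ of positive integers. Define
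\[
\Lambda_1(m)=\sum_s\frac{d_s\sigma_s}{\sqrt{m_s}},\qquad
\Lambda_2(m)=\Big(\sum_s\frac{d_s^2\sigma_s^2}{m_s}\Big)^{1/2},\qquad
D(m)=\sum_s\frac{d_s}{m_s}.
\]
With $m_s$ independent observations at each state $s$, the asymptotic standard error of the plug-in value is $\Lambda_2(m)$. The quantity $\Lambda_1(m)$ adds the state-wise standard errors without cancellation, and $D(m)$ is a second-order term. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Adaptive Streaming Observations}

Observations $(s,a,s')$ arrive one after another. Each pair $(s,a)$ is chosen by an arbitrary rule, which may be randomized and may depend on all past observations. The next state is then drawn from $p^c_{s,a}$. This covers a trajectory of any history-dependent behavior policy, with or without resets.

Let $O^t_{s,a}$ be the number of observations of $(s,a)$ available at stage $t$, and put $n^t_s=\max\{O^t_{s,\pi(s)},1\}$. For a profile $m$ and $K\in[1,\infty]$, define the random set of stages
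\[
\calT(m,K)=\{t:\ m_s\le n^t_s\le Km_s\ \text{ for all }s\in\calS\}.
\]
The parameter $K$ measures how far the outcomes can move the counts away from a deterministic profile. It does not restrict how uneven the profile is, and the agent does not need to know $m$. Deterministic counts correspond to $K=1$. A long run of a stationary behavior policy with an irreducible chain ends in $\calT(m,2)$, for a suitable $m$, with probability close to one. Every stream of at most $T$ observations stays in $\calT(\mathbf 1,T)$.

\subsection{BRMDP with a Failure State}

We use the BRMDP of \cite{wz23} with a different prior. Some change is needed for a finite-sample lower bound, because the uniform prior gives weight to rewarding transitions that may be impossible.

We add an absorbing \emph{failure state} $\dagger$. Every transition into $\dagger$, including its self-loop, has reward $-(1-\gamma)$, so entering it yields the total return $-1$. The posterior $\phi^t_{s,a}$ is the Dirichlet distribution whose parameters are the observed transition counts of $(s,a)$, together with one pseudo-observation of $\dagger$. States with count zero receive no mass.

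For $\alpha\in(0,1/2]$, let $\rho$ be one of the lower-tail risk functionals
\[
\mathrm{VaR}_\alpha(X)=\inf\{z:\P(X\le z)\ge\alpha\},\qquad
\mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_\beta(X)\,d\beta,
\]
and write $L=\log(1/\alpha)$. The BRMDP value of $\pi$ is the unique solution of
\[
V^{\phi,\pi}(s)=\rho_{p\sim\phi_{s,\pi(s)}}\Big(\E_{s'\sim p}\big[r(s,\pi(s),s')+\gamma V^{\phi,\pi}(s')\big]\Big),
\qquad V^{\phi,\pi}(\dagger)=-1.
\]
The optimal value $V^{\phi,*}$ solves the same equation with a maximum over actions. Both operators are monotone $\gamma$-contractions, as in \cite[Theorem 2.2]{wz23}.

\subsection{Valid Certificates}

To compare BRMDP with other procedures, we state the robustness requirement without reference to a posterior.

\begin{definition}\textbf{(Valid certificate)}
A stream together with a stopping rule is \emph{$K$-regular} if there is a deterministic profile $m$ such that its final stage lies in $\calT(m,K)$ almost surely. A \emph{certificate} $\ell$ is any real-valued, possibly randomized, function of the observed sequence. It is \emph{$(K,\delta)$-valid} if
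\[
\P\big(\ell>V^{c,\pi}(\nu)\big)\le\delta
\]
for all transition probabilities and all $K$-regular streams. It is \emph{count-based} if it depends on the observations only through the transition counts. Its \emph{margin} is $V^{c,\pi}(\nu)-\ell$.
\end{definition}

Every functional of a posterior on the transition probabilities is count-based. So is every robust MDP whose ambiguity set is built from the empirical transition probabilities and the sample sizes.

\section{Robustness and Conservativeness of BRMDP}

Our first result is a robustness guarantee in the real environment. All proofs are in the Appendix.

\begin{theorem}\label{thm:robust}\textbf{(Robustness without a union bound)}
For every MDP, every stream, every profile $m$ and every $K\ge1$,
\[
\P\Big(V^{\phi^t,\pi}(\nu)>V^{c,\pi}(\nu)\ \text{ for some }t\in\calT(m,K)\Big)\le C\sqrt K\,\alpha\,\log^4(1/\alpha).
\]
\end{theorem}

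The bound involves neither $|\calS|$, nor $\gamma$, nor the sample sizes, and it needs no mixing condition. When $\alpha|\calS|$ is large, many of the individual Bellman updates may overestimate. The theorem shows that the margins at the remaining states compensate for them, even if the behavior policy chooses the counts adversarially within the given range.

The next theorem bounds the cost of this guarantee. We take the supremum over an empty set of stages to be zero.

\begin{theorem}\label{thm:margin}\textbf{(Margin of BRMDP)}
For every MDP, every stream, every profile $m$ and every $\eta\in(0,1]$,
\[
\E\sup_{t\in\calT(m,\infty)}\big(V^{c,\pi}(\nu)-V^{\phi^t,\pi}(\nu)\big)_+
\le(1+\eta)\big(\sqrt{2L}+C\big)\Lambda_1(m)+\frac{CL}{\eta}D(m).
\]
\end{theorem}

For $V\in[0,1]$ we have $(r+\gamma V)^2\le\gamma V^2+2r$, and summing the resulting bound on $\sigma_s^2$ against $d_s$ gives $\sum_sd_s\sigma_s^2\le2$. Hence, with at least $\bar O$ observations at every state, the expected margin is
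\[
O\bigg(\sqrt{\frac{L}{(1-\gamma)\bar O}}+\frac{L}{(1-\gamma)\bar O}\bigg).
\]
For the present prior, Theorems \ref{thm:robust} and \ref{thm:margin} thus replace the bound of \cite[Theorem 2.3]{wz23} by one that has a sign, has the rate $\bar O^{-1/2}$, and does not depend on $|\calS|$. For the optimal value we obtain the following statement, whose first part does use a union bound.

\begin{corollary}\label{cor:optimal}
Fix positive integers $m_{s,a}$. With probability at least $1-C|\calS||\calA|\log(2K)\,\alpha L^2$, we have $V^{\phi^t,*}\le V^{c,*}$ at every stage $t$ with $m_{s,a}\le\max\{O^t_{s,a},1\}\le Km_{s,a}$ for all $(s,a)$. If $\pi$ is optimal for $\mathcal M^c$, then Theorem \ref{thm:margin} also holds for $V^{c,*}(\nu)-V^{\phi^t,*}(\nu)$.
\end{corollary}

\section{Optimality Analysis}

By Theorem \ref{thm:robust}, the BRMDP value is a $(K,\delta)$-valid certificate at the risk level
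\begin{equation}\label{eq:level}
\alpha=\frac{c\,\delta}{\sqrt K\,\log^4(2K/\delta)}.
\end{equation}
For fixed $\delta$ this gives $\sqrt{2L}=(1+o(1))\sqrt{\log K}$ as $K\to\infty$. We now show that the margin $\sqrt{\log K}\,\Lambda_1$ cannot be avoided. In this section $K\ge3$ is an integer and $\delta\in(0,1/2)$. The numbers $z_K$ are defined in \eqref{eq:zK}. They depend only on $K$ and satisfy
\[
z_K>0,\qquad \lim_{K\to\infty}z_K/\sqrt{\log K}=1.
\]

\begin{theorem}\label{thm:lower}\textbf{(Lower bound for all certificates)}
For all $K$, $\delta$, $\gamma$ and $R>0$, there are $\calS,\calA,r,\pi,\nu$ with the following property. For every $(K,\delta)$-valid certificate $\ell$, there are transition probabilities and a non-adaptive stream with deterministic counts $n=(n_s)$ such that $\Lambda_1(n)\ge R\,(\Lambda_2(n)+D(n))$ and
\begin{equation}\label{eq:lower}
\P\big(V^{c,\pi}(\nu)-\ell\ge z_K\Lambda_1(n)\big)\ge1-2\delta.
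\end{equation}
\end{theorem}

The data in Theorem \ref{thm:lower} are not adaptive, and their standard error $\Lambda_2$ is arbitrarily small compared with $\Lambda_1$. The certificate must still pay $\Lambda_1$, because it cannot distinguish these data from adaptive data in a worse environment. Combining this with the upper bounds gives our main conclusion.

\begin{corollary}\label{cor:main}\textbf{(Optimality of BRMDP)}
Fix $\delta$. At the level \eqref{eq:level}, BRMDP is $(K,\delta)$-valid. On every instance with deterministic counts $n$, the expected positive part of its margin is at most
\[
(1+o(1))\sqrt{\log K}\;\Lambda_1(n)+C_{K,\delta}\,D(n),
\]
where $o(1)\to0$ as $K\to\infty$, uniformly over instances. Conversely, let $z<z_K$ and $R<\infty$. Then no $(K,\delta)$-valid procedure has, on every such instance, a margin of at most $z\Lambda_1(n)+R(\Lambda_2(n)+D(n))$ with probability greater than $2\delta$.
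\end{corollary}

For fixed $\delta$, the two coefficients of $\Lambda_1$ are within a constant factor of each other for all $K\ge3$, and their ratio tends to one as $K\to\infty$. Theorem \ref{thm:lower} uses a specially constructed MDP. For count-based certificates, the lower bound holds near every MDP whose error is spread over many states.

\begin{theorem}\label{thm:local}\textbf{(Local lower bound for count-based certificates)}
For all $K$ and $\delta$ there is $R$ with the following property. Consider any $\mathcal M^c,\pi,\nu$ and any profile $m$ with $\Lambda_1(m)\ge R\Lambda_2(m)>0$. Let $\ell$ be a count-based $(K,\delta)$-valid certificate. Then for every large integer $j$, there are transition probabilities within distance $O(j^{-1/2})$ of $\mathcal P^c$ and deterministic counts $n_s\in\{jm_s,Kjm_s\}$ under which \eqref{eq:lower} holds.
\end{theorem}

Theorem \ref{thm:local} applies to the non-nested VaR and CVaR of the value. By the central limit theorem for the data and for the Dirichlet posterior, their margin at a fixed level is of order $\Lambda_2(n)$ as $j\to\infty$. They are therefore not $(K,\delta)$-valid once $\Lambda_1(m)/\Lambda_2(m)$ is large enough, whereas the nested value remains valid at a level that does not depend on the MDP.

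\section{Conclusion and Limitation}

We have shown that the nested formulation has a statistical justification in addition to its computational one. When observations come from an unknown adaptive behavior policy, BRMDP gives a lower confidence bound at a risk level that does not depend on the size of the MDP. Its margin has the smallest possible order, and it has the smallest possible leading constant as the amount of adaptivity grows.

The results have several limitations. Theorem \ref{thm:robust} concerns a policy that is fixed before the data are seen. For policy optimization we control the optimal value, but not the true value of the policy learned from the same data. Optimality refers to the best constant that holds uniformly over allocations of the observations. A procedure that knows $m$ can do better by keeping only the first $m_s$ observations at each state. Finally, we have not optimized the universal constants or the power of the logarithm in Theorem \ref{thm:robust}, so \eqref{eq:level} gives the correct scaling of $\alpha$ up to logarithms and is not a numerical recommendation.

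\appendix

\section{Dirichlet Posterior on a Single State-action Pair}

Let $X_1,X_2,\ldots$ be i.i.d.\ states, and let $E_0,E_1,\ldots$ be independent unit exponential variables. For $f:\calS\to[-1,1]$, the Bayesian risk after $n\ge0$ observations is
\[
\rho_n(f)=\rho\bigg(\frac{\sum_{i=1}^nE_if(X_i)-E_0}{\sum_{i=0}^nE_i}\bigg),
\]
where $\rho$ acts on the randomness of the $E_i$. We write $\P_E$ and $\E_E$ for probability and expectation over the $E_i$. The functional $\rho_n$ is monotone and $1$-Lipschitz in the sup norm, and $\rho_0=-1$. In this section $\bar f$ and $\sigma^2$ are the mean and variance of $f(X_1)$, and $S_n=\sum_{i\le n}(f(X_i)-\bar f)$.

\begin{lemma}\label{lem:over}\textbf{(Overestimation)}
There is a universal $\alpha_0\in(0,e^{-2}]$ such that the following holds for $\alpha\le\alpha_0$. Let $f$ take values in $[-1/2,1]$, let $N\ge1$, and put $e_N(\sigma)=\frac18\big(\sigma/\sqrt{LN}+1/N\big)$. Then, for $y>0$,
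\begin{align}
\P\big(\exists n\in[N/2,N]:\ \rho_n(f)>\bar f-e_N(\sigma)\big)&\le C\alpha L^2\min\{1,N\sigma^2\}+C\alpha^2,\label{eq:over1}\\
\P\big(\exists n\in[N/2,N]:\ \rho_n(f)>\bar f+y\big)&\le\exp\Big(-\frac{cNy^2}{\sigma^2+y}\Big).\label{eq:over2}
\end{align}
\end{lemma}

\begin{proof}
Since CVaR is at most VaR, it suffices to treat VaR.

\emph{Step 1: a product inequality.} Suppose that $\rho_n(f)>w$ for some $w>-1$. Put $g=1+w$, $z_i=f(X_i)-w\ge-g$, and $\xi=\sum_{i=1}^nE_iz_i-gE_0$. The distribution function $F$ of $\xi$ under $\P_E$ satisfies $0<F(0)<\alpha$. It is log-concave, because $\xi$ is a sum of independent log-concave variables. Hence $F(x)\le\alpha e^{bx}$ for all $x$, where $b>0$ is a supergradient of $\log F$ at $0$.

Thus $\P_E(e^{-b\xi}\ge x)\le\min\{1,\alpha/x\}$. Integrating this tail bound gives
\[
\E_Ee^{-\lambda\xi}\le\frac{\alpha^{\lambda/b}}{1-\lambda/b},\qquad0<\lambda<b.
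\]
The left side is infinite for $\lambda\ge1/g$, so $b\le1/g$. For $\lambda<1/g$ it equals $(1-\lambda g)^{-1}\prod_i(1+\lambda z_i)^{-1}$. Therefore
\begin{equation}\label{eq:product}
\prod_{i=1}^n(1+\lambda z_i)\ge(1-\lambda/b)\,e^{L\lambda/b}\quad(0<\lambda<b),
\qquad\sum_{i=1}^nz_i\ge\frac{L-1}{b}>0.
\end{equation}
The second inequality follows from the first by taking logarithms and letting $\lambda\to0$.

For $w=\bar f+y$ and $n\ge N/2$, \eqref{eq:product} gives $S_n>Ny/2$. The maximal form of Bernstein's inequality then proves \eqref{eq:over2}.

\emph{Step 2: the size of $b$.} Now take $w=\bar f-e$ with $e=e_N(\sigma)\le1/4$. Then $g\ge1/4$, $b\le4$, $|z_i|\le2$ and $\E z_i=e$. Put $h=8Ne=\sigma\sqrt{N/L}+1$. Let $G$ be the event that
\[
\max_{n\le N}\sum_{i\le n}z_i\le CLh
\qquad\text{and, if }N\sigma^2>128L,\qquad
\sum_{i\le\lceil N/2\rceil}z_i^2\ge N\sigma^2/4.
\]
For large $C$, the first condition fails with probability at most $\alpha^2$ by Bernstein's inequality. The second fails with probability at most $e^{-N\sigma^2/64}\le\alpha^2$ by the Chernoff bound.

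Suppose that $G$ holds and that $\rho_n(f)>w$ for some $n\in[N/2,N]$. We claim that $c_1/h\le b\le C_1/h$ for universal constants $c_1,C_1$. The lower bound follows from \eqref{eq:product}. If $N\sigma^2\le128L$, then $h$ is bounded and the upper bound follows from $b\le4$. Otherwise take $\lambda=b/16$ in \eqref{eq:product}. The right side is then at least $1$, and $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$. Hence $\lambda\sum z_i^2\le4\sum z_i$, which gives $b\le CLh/(N\sigma^2)\le C_1/h$.

\emph{Step 3: a mixture martingale.} Let $H=[c_1/(2h),C_1/h]\cap(0,1/g]$ and
\[
M_n=h\int_H\prod_{i=1}^n\frac{1+\lambda z_i}{1+\lambda e}\,d\lambda.
\]
This is a nonnegative martingale with $M_0\le C_1$. For $\lambda\in H$ and $n\le N$ we have $(1+\lambda e)^n\le\exp(C_1/8)$. On the event considered in Step 2 we have $[b/2,b]\subset H$, so \eqref{eq:product} yields
\[
M_n\ge c\,\frac{hb}{\alpha}\int_0^{1/2}x\exp(-Lx)\,dx\ge\frac{c}{\alpha L^2}.
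\]
By Ville's inequality, this has probability at most $C\alpha L^2$.

If $N\sigma^2\le1$, then also $\operatorname{Var}(M_{\lfloor N\rfloor})\le C\big((1+16\sigma^2)^N-1\big)\le CN\sigma^2$. Choose $\alpha_0$ so that $c/(\alpha L^2)\ge2C_1$ for $\alpha\le\alpha_0$. Doob's inequality for $(M_n-M_0)^2$ then bounds the same probability by $C(\alpha L^2)^2N\sigma^2$. Adding $\P(G^c)\le2\alpha^2$ proves \eqref{eq:over1}.
\end{proof}

\begin{lemma}\label{lem:under}\textbf{(Underestimation)}
Let $f$ take values in $[-1,1]$, let $m\ge1$ be an integer, and let $x\ge0$. With probability at least $1-2e^{-x}$, for all $n$ with $\max\{n,1\}\ge m$,
\[
\bar f-\rho_n(f)\le\frac{\sigma\big(\sqrt{2L+2}+\sqrt{2x}\big)}{\sqrt m}+\frac{C(L+x)}{m}.
\]
\end{lemma}

\begin{proof}
It suffices to treat CVaR. The case $n=0$ occurs only for $m=1$ and is trivial. Let $\mu_n$ and $s_n^2$ be the mean and variance of the $n+1$ numbers $-1,f(X_1),\ldots,f(X_n)$, and let $z_0,\ldots,z_n$ be these numbers minus $\mu_n$. For $0<y<2$ and $0<\theta<1/2$, the Chernoff bound with parameter $\theta/(1-\theta y)$ gives
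\[
\P_E\Big(\sum_{i=0}^nE_i(z_i+y)\le0\Big)\le\prod_{i=0}^n\frac{1-\theta y}{1+\theta z_i}
\le\exp\Big\{-(n+1)\Big(\theta y-\frac{\theta^2s_n^2}{2(1-2\theta)}\Big)\Big\}.
\]
After optimizing over $\theta$ as in \cite[Section 2.4]{blm}, this is at most $e^{-l}$ when $y=s_n\sqrt{2l/(n+1)}+2l/(n+1)$. For $y\ge2$ every quantile is trivially at least $\mu_n-y$. Averaging the quantile bounds over the levels in $(0,\alpha)$ and using Jensen's inequality, we obtain
\[
\rho_n(f)\ge\mu_n-s_n\sqrt{\frac{2L+2}{n+1}}-\frac{2L+2}{n+1}.
\]

Sample means form a reverse martingale, so Bernstein's inequality at sample size $m$ holds simultaneously for all $n\ge m$. We apply it to $f(X_i)-\bar f$ and to its square. With probability at least $1-2e^{-x}$, for all $n\ge m$,
\[
\frac{S_n}{n}\ge-\sigma\sqrt{\frac{2x}{m}}-\frac{Cx}{m},\qquad
\frac1n\sum_{i\le n}(f(X_i)-\bar f)^2\le\Big(\sigma+\sqrt{\frac{2x}{m}}\Big)^2.
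\]
Then $\mu_n\ge\bar f-\sigma\sqrt{2x/m}-C(1+x)/m$ and $s_n\le\sigma+C\sqrt{(1+x)/m}$. Substitution proves the lemma.
\end{proof}

\section{Technical Proofs}

We realize the stream as follows. For each pair $(s,a)$, draw in advance an infinite i.i.d.\ sequence from $p^c_{s,a}$, independently across pairs. The $i$th observation of the pair is the $i$th entry of its sequence. This gives the correct law for every sampling rule. Let $\rho_{s,n}$ be the functional $\rho_n$ built from the sequence of $(s,\pi(s))$. Let $\mathcal F_{-s}$ be the $\sigma$-field generated by all the other sequences.

For $\kappa\in[0,1/2]^{\calS}$, define the deterministic operator
\[
\calB_sV=(1-\kappa_s)\,p_sf_s^V-\kappa_s/2,
\]
and let $U$ be its fixed point. Put $\beta_s=\gamma(1-\kappa_s)$, and let $d^\kappa\ge0$ be the corresponding discounted occupancy measure. It is characterized by
\begin{equation}\label{eq:occupancy}
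\sum_sd_s^\kappa\big(g(s)-\beta_s\,p_sg\big)=g(\nu)\qquad\text{for all }g:\calS\to\mathbb R.
\end{equation}
For $\kappa=0$ we have $U=V^{c,\pi}$ and $d^\kappa=d$.

The next lemma removes the dependence between a random fixed point and the data at one state. It freezes the value at that state, as in \cite{agarwal}, but it needs no net over the frozen values.

\begin{lemma}\label{lem:loo}\textbf{(Leaving one state out)}
Let $\calR_s:I^{\calS}\to I$ be monotone and $\gamma$-Lipschitz, and let it depend only on the sequence of state $s$. Assume one of the following:
\[
(+)\quad I=[-\tfrac12,1],\ \ \calR_s\ge\calB_s\text{ for all }s;
\qquad\qquad
(-)\quad I=[-1,1],\ \ \kappa=0,\ \ \calR_s\le\calB_s\text{ for all }s.
\]
Let $W$ be the fixed point of $(\calR_s)_s$ and put $Y_s=|W(s)-\calB_sW|$. Then $|W(\nu)-U(\nu)|=\sum_sd_s^\kappa Y_s$. Moreover, there are $\mathcal F_{-s}$-measurable functions $f_{s,y}:\calS\to I$, for $y\ge0$, with the following properties.
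\begin{enumerate}
\item $\sigma_s^2(f_{s,y}-f_{s,y'})\le2|y-y'|$.
\item The variables $v_s=\sigma_s^2(f_{s,0}-f_s^U)$ satisfy $\sum_sd_s^\kappa v_s\le20\sum_sd_s^\kappa Y_s$.
\item Let $\varrho$ be a $1$-Lipschitz functional with $\varrho(f_s^W)=W(s)$, and let $0\le y<Y_s$. Then
\[
\varrho(f_{s,y})>p_sf_{s,y}+y-2\kappa_s\ \text{ in case }(+),\qquad
\varrho(f_{s,y})<p_sf_{s,y}-y\ \text{ in case }(-).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By monotonicity, $W-U$ has a constant sign. So $\Delta=|W-U|\le2$ satisfies $\Delta(s)=Y_s+\beta_sp_s\Delta$, and \eqref{eq:occupancy} gives the first claim. Since $\gamma^2\le2\beta_s$,
\[
\sigma_s^2(\gamma\Delta)\le2\big(\beta_sp_s\Delta^2-(\beta_sp_s\Delta)^2\big)
\le2\big(\beta_sp_s\Delta^2-\Delta(s)^2\big)+8Y_s.
\]
Applying \eqref{eq:occupancy} to $\Delta^2$, we obtain
\begin{equation}\label{eq:totalvar}
\sum_sd_s^\kappa\sigma_s^2(\gamma\Delta)\le8\sum_sd_s^\kappa Y_s.
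\end{equation}

Fix $s$. For $u\in I$, let $W_u$ solve $W_u(s)=u$ and $W_u(x)=\calR_xW_u$ for $x\ne s$. Then $W_u$ is $\mathcal F_{-s}$-measurable and $W=W_{W(s)}$. For $u\ge u'$, monotonicity and contraction give $0\le W_u-W_{u'}\le u-u'$. Hence the function
\[
e=(u-u')-\big(f_s^{W_u}-f_s^{W_{u'}}\big)
\]
takes values in $[(1-\gamma)(u-u'),2]$. The continuous function $\psi(u)=u-\calB_sW_u$ satisfies $\psi(u)-\psi(u')\ge p_se$. It is therefore strictly increasing, and
\[
\sigma_s^2\big(f_s^{W_u}-f_s^{W_{u'}}\big)\le p_se^2\le2\big(\psi(u)-\psi(u')\big).
\]

Since $\calB_s$ takes values in $I$, the function $\psi$ has a zero in $I$. Let $u_y$ solve $\psi(u_y)=\pm y$, with the sign of the case. If there is no solution, let $u_y$ be the corresponding endpoint of $I$. Set $f_{s,y}=f_s^{W_{u_y}}$. Property 1 follows from the last display.

We have $u_{Y_s}=W(s)$, so $f_{s,Y_s}=f_s^W$. Thus $v_s\le4Y_s+2\sigma_s^2(\gamma\Delta)$, and \eqref{eq:totalvar} gives property 2. Finally, in case $(+)$, $y<Y_s$ means $u_y<W(s)$. Therefore
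\[
\varrho(f_{s,y})\ge W(s)-\gamma(W(s)-u_y)>u_y=\calB_sW_{u_y}+y\ge p_sf_{s,y}+y-2\kappa_s.
\]
Case $(-)$ is symmetric.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:robust}}

\begin{proof}
\textbf{Proof sketch.} We compare BRMDP with a deterministic model $U$ that gives up a small part of the margin at every state. A single random fixed point $W\ge U$ dominates the BRMDP value for all admissible counts at once, which removes the behavior policy from the problem. We then show that $\E[W(\nu)-U(\nu)]$ is a small fraction of $V^{c,\pi}(\nu)-U(\nu)$. Both quantities are sums over states with the same weights, so the number of states does not appear.

\textbf{Formal proof.} Put $\varepsilon=\sqrt K\alpha L^4$. By enlarging $C$, we may assume $\alpha\le\alpha_0$ and $\varepsilon\le1$.

\emph{Step 1: the reference model.} Let $N_s=Km_s$ and $c_0=10^{-4}$. The fixed point $U\in[-1/2,1]^{\calS}$ depends continuously on $\kappa$. By Brouwer's theorem, we can choose $\kappa$ such that
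\[
\kappa_s=c_0\Big(\frac{\tilde\sigma_s}{\sqrt{LN_s}}+\frac1{N_s}\Big)\quad\text{for all }s,
\qquad\text{where }\tilde\sigma_s=\sigma_s(f_s^U).
\]
We have $V^{c,\pi}(s)-U(s)=\kappa_s(V^{c,\pi}(s)+1/2)+\beta_sp_s(V^{c,\pi}-U)$. Hence
\begin{equation}\label{eq:slack}
V^{c,\pi}(\nu)-U(\nu)\ge\frac12\sum_sd_s^\kappa\kappa_s>0.
\end{equation}

Apply Lemma \ref{lem:loo} in case $(+)$ to
\[
\calR_sV=\max\Big\{\calB_sV,\ \max_{m_s\le n\le N_s}\rho_{s,n}(f_s^V)\Big\}.
\]
For $t\in\calT(m,K)$, the fixed point $W$ is a supersolution of the BRMDP equation for $\phi^t$. This includes states with no observations, because $\rho_{s,0}=-1$. Thus $V^{\phi^t,\pi}\le W$ for all such $t$.

\emph{Step 2: one state.} We claim that
\begin{equation}\label{eq:onestate}
\E[Y_s\mid\mathcal F_{-s}]\le v_s/40+C\varepsilon\kappa_s.
\end{equation}
All probabilities and expectations in this step are conditional on $\mathcal F_{-s}$. Set $y_0=0$ if $\tilde\sigma_s\le2\sigma_s(f_{s,0})+\sqrt{L/N_s}$, and set $y_0=2\kappa_s$ otherwise. In the second case $\sqrt{v_s}\ge\tilde\sigma_s/2$ and $\kappa_s\le2c_0\tilde\sigma_s^2\le8c_0v_s$. With $\sigma=\sigma_s(f_{s,y_0})$, we therefore have in both cases
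\begin{equation}\label{eq:y0}
y_0\le v_s/80,\qquad\sigma\le\tilde\sigma_s+2\sqrt{v_s},\qquad
2\kappa_s-y_0\le e_N(\sigma)\quad\text{for }1\le N\le N_s.
\end{equation}

Cover $[m_s,N_s]$ by the blocks $[N/2,N]$ with $N=2^{-i}N_s\ge m_s$, $i=0,1,\ldots$ Let $Y_{s,N}=Y_s$ if $W(s)=\rho_{s,n}(f_s^W)$ for some $n\in[N/2,N]$, and let $Y_{s,N}=0$ otherwise. Then
\[
Y_s\le y_0+\sum_N(Y_{s,N}-y_0)_+.
\]
By property 3, \eqref{eq:y0} and \eqref{eq:over1},
\[
\P(Y_{s,N}>y_0)\le C\alpha L^2\min\{1,N\sigma^2\}+C\alpha^2.
\]

Let $x_N=C_2(\sigma\sqrt{L/N}+L/N)$ for a large universal constant $C_2$, and let $x\ge x_N$. Then $y_0+x-2\kappa_s\ge x/2$ by \eqref{eq:y0}, and $\sigma_s^2(f_{s,y_0+x})\le2\sigma^2+4x$ by property 1. Property 3 and \eqref{eq:over2} give
\[
\P(Y_{s,N}>y_0+x)\le\exp\Big(-\frac{cNx^2}{\sigma^2+x}\Big)\le e^{-2Lx/x_N}.
\]
Integrating the two tail bounds and using $\min\{1,N\sigma^2\}\le\sigma\sqrt N$, we obtain
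\[
\E(Y_{s,N}-y_0)_+\le Cx_N\big(\alpha L^2\min\{1,N\sigma^2\}+\alpha^2\big)
\le C\Big(\frac{\alpha L^3\sigma}{\sqrt N}+\frac{\alpha^2L}{N}\Big).
\]
The sum over blocks is geometric. By \eqref{eq:y0} and Young's inequality,
\[
\E Y_s\le\frac{v_s}{80}+C\Big(\frac{\alpha L^3(\tilde\sigma_s+2\sqrt{v_s})}{\sqrt{m_s}}+\frac{\alpha^2L}{m_s}\Big)
\le\frac{v_s}{40}+C\Big(\frac{\alpha L^3\tilde\sigma_s}{\sqrt{m_s}}+\frac{\alpha^2L^6}{m_s}\Big).
\]
The last bracket is at most $\varepsilon\tilde\sigma_s/\sqrt{LN_s}+\varepsilon^2/N_s\le\varepsilon\kappa_s/c_0$. This proves \eqref{eq:onestate}.

\emph{Step 3: summation.} Multiply \eqref{eq:onestate} by the deterministic weight $d_s^\kappa$, sum over $s$, and take expectations. By property 2, the terms $v_s/40$ contribute at most half of the left side. With \eqref{eq:slack}, this gives
\[
\E[W(\nu)-U(\nu)]=\E\sum_sd_s^\kappa Y_s\le C\varepsilon\big(V^{c,\pi}(\nu)-U(\nu)\big).
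\]
Since $W\ge U$, Markov's inequality yields $\P(W(\nu)>V^{c,\pi}(\nu))\le C\varepsilon$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:margin}}

\begin{proof}
Let $\varrho_s=\inf\{\rho_{s,n}:\max\{n,1\}\ge m_s\}$. Apply Lemma \ref{lem:loo} in case $(-)$ to
\[
\calR_sV=\min\{p_sf_s^V,\ \varrho_s(f_s^V)\}.
\]
Then $W\le V^{\phi^t,\pi}$ for all $t\in\calT(m,\infty)$, and $V^{c,\pi}(\nu)-W(\nu)=\sum_sd_sY_s$.

Condition on $\mathcal F_{-s}$ and put $\sigma=\sigma_s(f_{s,0})\le\sigma_s+\sqrt{v_s}$. For $x\ge0$, define
\[
A_x=\frac{\sqrt{2L+2}+\sqrt{2x}}{\sqrt{m_s}},\qquad
y_x=(1+\eta)A_x\sigma+\frac{C_3(L+x)}{\eta m_s}.
\]
For large $C_3$, Young's inequality gives $y_x\ge A_x(\sigma+\sqrt{2y_x})+C(L+x)/m_s$, where $C$ is the constant of Lemma \ref{lem:under}. By property 1, $\sigma_s(f_{s,y_x})\le\sigma+\sqrt{2y_x}$. Property 3 and Lemma \ref{lem:under} therefore give $\P(Y_s>y_x\mid\mathcal F_{-s})\le2e^{-x}$. Integrating, and using Young's inequality once more,
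\[
\E[Y_s\mid\mathcal F_{-s}]
\le(1+\eta)\big(\sqrt{2L}+C\big)\frac{\sigma_s}{\sqrt{m_s}}+\frac{\eta v_s}{40}+\frac{CL}{\eta m_s}.
\]
By property 2,
\[
(1-\eta/2)\,\E\sum_sd_sY_s\le(1+\eta)\big(\sqrt{2L}+C\big)\Lambda_1(m)+\frac{CL}{\eta}D(m).
\]
Replacing $\eta$ by $\eta/3$ completes the proof.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:optimal}}

\begin{proof}
We may assume $\alpha\le\alpha_0$. For each pair $(s,a)$, apply \eqref{eq:over1} to the deterministic function $r(s,a,\cdot)+\gamma V^{c,*}$ on each of at most $1+\log_2K$ blocks. Outside the union of these events, $V^{c,*}$ is a supersolution of the BRMDP optimality equation at every admissible stage. This proves the first claim. The second follows from $V^{\phi^t,*}\ge V^{\phi^t,\pi}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

We first define $z_K$. Let $Z$ be standard normal, and put
\[
q=\frac{\log K}{\sqrt K}\in(0,1),\qquad
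u=\max\Big\{1,\sqrt{2\log(1/q)}-(\log K)^{1/4}\Big\},\qquad
\tau^2=\frac1{K(K-2)},
\]
\[
\vartheta(x)=\E\Big[\Big(1+\frac q{1-q}e^{xZ+x^2/2}\Big)^{-1}\Big],\qquad
a_K=\frac{uq\,\vartheta(u)}{q+(\sqrt K-1)^{-1}},\qquad
a_K'=\frac{1-1/K}{1+\tau^2}\cdot\frac{uq\,\vartheta(u/\sqrt{1+\tau^2})}{q+K^{-1/2}}.
\]
Then set
\begin{equation}\label{eq:zK}
z_K=(1-1/K)\min\{a_K,a_K'\}>0.
\end{equation}
As $K\to\infty$ we have $u\sim\sqrt{\log K}$ and $q\sqrt K\to\infty$. For large $K$ and $x\in\{u,u/\sqrt{1+\tau^2}\}$,
\[
\log q+xZ+x^2/2\le-x\big((\log K)^{1/4}-Z\big),
\]
so $\vartheta(x)\to1$. Hence $z_K\sim\sqrt{\log K}$.

\begin{proof}
\textbf{Proof sketch.} We construct two worlds that produce almost the same data. In world A, a few good states are scheduled in advance to receive few observations. In world B, states receive few observations because they \emph{look} good. This selection leaves a trace among the states that are sampled further. We pass the trace along a ladder of sample sizes until it reaches a group of states large enough to hide it.

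\textbf{Formal proof.} The states are $1,\ldots,J$ and two more states $\mathsf g,\mathsf b$, which are absorbing under $\pi$. The reward is $(1-\gamma)\mathbf 1\{s'=\mathsf g\}$, and $\nu$ is uniform on $\{1,\ldots,J\}$. Under $\pi$, state $j$ moves to $\mathsf g$ with probability $P_j$ and to $\mathsf b$ otherwise. Then
\[
V^{c,\pi}(\nu)=J^{-1}\sum_jP_j,\qquad d_j=1/J,\qquad\sigma_j^2=P_j(1-P_j).
\]
By adding actions that move deterministically to each state, every stream below can be realized as a single trajectory.

Fix a large integer $N$ and put $\epsilon=u/(2\sqrt N)\le1/4$. Call $P_j=1/2+\epsilon$ \emph{high} and $P_j=1/2$ \emph{low}. Let $\Pi$ be the prior under which high has probability $q$. Let $h$ be the posterior probability of high given the first $N$ observations of a state. Under $\Pi$ we have $\E h=q$ and $\E[h(1-h)]=q\vartheta_N$, where $\vartheta_N=\E[1-h\mid\text{high}]$. By the central limit theorem for the log-likelihood ratio, $\vartheta_N\to\vartheta(u)$ as $N\to\infty$.

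With $N$ fixed, let $J\to\infty$, and put $\omega=J^{-2/3}$ and $I=\lceil2\log_KJ\rceil$. Then $I\omega\to0$. Every stream first observes $\mathsf g$ and $\mathsf b$ exactly $\lceil JN/(1-\gamma)\rceil$ times each. It then treats the states $1,\ldots,J$ in order. State $j$ is observed $NK^{i_j}$ times, where $i_j\in\{0,\ldots,I\}$ is its \emph{level}. In both worlds the states are treated independently.

\emph{World B.} Draw $P_j\sim\Pi$. Independently draw a class, which equals each of $0,\ldots,I-1$ with probability $\omega$ and equals $I$ otherwise. A state of class $I$ gets level $I$. A state of class $i<I$ gets level $i$ with probability $h$, and level $i+1$ otherwise. Given the classes and the $P_j$, this is a $K$-regular stream. Hence $\P_B(\ell>V^{c,\pi}(\nu))\le\delta$. Given $P_j$ and the observations, the probabilities of the levels are
\[
\omega h\ \ (\text{level }0),\qquad
\omega\ \ (\text{each of the levels }1,\ldots,I-1),\qquad
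1-I\omega+\omega(1-h)\ \ (\text{level }I).
\]

\emph{World A.} Draw the level in advance, using these probabilities with $h$ replaced by $q$. Let $P_j$ be high at level $0$, and draw $P_j\sim\Pi$ at the other levels.

In both worlds, put $P_j^+=1/2+\epsilon$ at level $0$ and $P_j^+=P_j$ otherwise. We compare the laws of the triple (level, observations, $P_j^+$). They agree at level $0$ by Bayes' formula, and they agree at levels $1,\ldots,I-1$ by construction. At level $I$ their likelihood ratio is $1-\omega(h-q)/(1-I\omega+\omega(1-q))$. So the $\chi^2$-divergence is at most $2\omega^2$ for one state, and at most $(1+2\omega^2)^J-1\to0$ for all $J$ states. With $V^+=J^{-1}\sum_jP_j^+$, the laws of $(\ell,V^+)$ in the two worlds are therefore at total variation distance $o(1)$.

In world B, a state is low and at level $0$ with probability $\omega q\vartheta_N$. Since $J\omega\to\infty$, we get $V^+-V^{c,\pi}(\nu)=(1+o_P(1))\,\epsilon\omega q\vartheta_N$ there. In world A, $V^+=V^{c,\pi}(\nu)$. Consequently,
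\[
\P_A\big(V^{c,\pi}(\nu)-\ell\ge(1-o(1))\,\epsilon\omega q\vartheta_N\big)\ge1-\delta-o(1).
\]

It remains to estimate $\Lambda_1$, $\Lambda_2$ and $D$ in world A. We have $1/3\le\sigma_j\le1/2$ and $K^{-I/2}\le1/J=o(\omega)$. By Chebyshev's inequality, with probability tending to one,
\[
\frac{\omega q}{4\sqrt N}\le\Lambda_1(n)\le(1+o(1))\frac{\omega}{2\sqrt N}\Big(q+\frac1{\sqrt K-1}\Big).
\]
Moreover, $\Lambda_2(n)^2\le\Lambda_1(n)/(J\sqrt N)$ and $D(n)\le3\Lambda_1(n)/\sqrt N+1/(JN)$. Take $N$ large and then $J$ large. Because $z_K<a_K$, the two inequalities
\[
\Lambda_1(n)\ge R(\Lambda_2(n)+D(n)),\qquad V^{c,\pi}(\nu)-\ell\ge z_K\Lambda_1(n)
\]
then hold together with $\P_A$-probability greater than $1-2\delta$. The first depends only on the levels and the $P_j$. Some realization of these variables is therefore the required instance.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:main}}

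\begin{proof}
For the first part, use Theorems \ref{thm:robust} and \ref{thm:margin} with \eqref{eq:level} and $\eta=1/\log K$. For the second, use Theorem \ref{thm:lower} with a ratio larger than $R/(z_K-z)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:local}}

\begin{proof}
\emph{Step 1: two identical Gaussian worlds.} Let $B\sim\mathrm{Bernoulli}(q)$ and let $Z_0,Z_1,Z_2$ be standard normal, all independent. In world B, put
\[
\theta^B=uB+\tau Z_0,\qquad X_1=\theta^B+Z_1,\qquad X_K=\theta^B+\big(Z_1+\sqrt{K-1}\,Z_2\big)/K.
\]
Let $h(x)=\P(B=1\mid X_1=x)$. Set $k=1$ with probability $h(X_1)$ and $k=K$ otherwise. The observation is $(k,X_k)$.

Given $k=1$, the law of $X_1$ is $\mathcal N(u,1+\tau^2)$. Given $(B,X_1)$, the variable $X_K$ is Gaussian with variance
\[
\Big(1-\frac1K\Big)^2\frac{\tau^2}{1+\tau^2}+\frac{K-1}{K^2}=\frac1K.
\]
So $(k,X_k)$ has the same law in the following non-adaptive world A. With probability $q$, set $k=1$ and draw $\theta^A\sim\mathcal N(u,\tau^2)$. Otherwise set $k=K$ and draw $\theta^A$ from the conditional law of $\E[X_K\mid B,X_1]$ given $k=K$ in world B. Then draw $X_k\sim\mathcal N(\theta^A,1/k)$.

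Both $\theta^A$ and $\theta^B$ have Gaussian tails, and $\E\theta^A=\E X_k$. Gaussian integration by parts and the identity $h'=u\,h(1-h)/(1+\tau^2)$ give
\begin{equation}\label{eq:bias}
\E\theta^A-\E\theta^B=\Big(1-\frac1K\Big)\E[Z_1h(X_1)]
=a_K'\big(q+K^{-1/2}\big)>z_K\,\E k^{-1/2}.
\end{equation}

\emph{Step 2: transfer to the MDP.} Let $w_s=d_s\sigma_s/\sqrt{m_s}$, computed at $\mathcal P^c$. States with $w_s=0$ keep their transition probabilities and are observed $jm_s$ times. For every other state, let $\zeta_s=(f_s^{V^{c,\pi}}-V^{c,\pi}(s))/\sigma_s$ and
\[
p_{s,\theta}(x)\propto p_s(x)\exp\big(\theta\zeta_s(x)/\sqrt{jm_s}\big).
\]
For $k\in\{1,K\}$, let $\widehat X_k$ be the sum of $\zeta_s$ over the first $kjm_s$ observations, divided by $k\sqrt{jm_s}$. We run the two worlds independently at these states, with $kjm_s$ observations from $p_{s,\theta}$. In world A, $(\theta,k)$ is drawn in advance as in Step 1. In world B, $\theta=\theta^B$, and $k=1$ with probability $h(\widehat X_1)$. Given the parameters, world B is $K$-regular.

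We claim that the laws of the transition counts in the two worlds approach each other in total variation as $j\to\infty$. It suffices to treat one state. Use as reference measure the law of the counts of $kjm_s$ observations from $p_s$. The likelihood ratio of $\theta$ is $\exp(k\theta\widehat X_k-k\psi_j(\theta))$, where $0\le\psi_j(\theta)\to\theta^2/2$. In each world, the sub-density of the counts for a given $k$ is the integral of this ratio over $\theta$. In world B it is further multiplied by $h(\widehat X_1)$ if $k=1$, and by $\E[1-h(\widehat X_1)\mid\text{counts}]$ if $k=K$.

The integrals converge to their Gaussian counterparts, locally uniformly in $\widehat X_k$, by dominated convergence. Given the counts of $Kjm_s$ observations, the first $jm_s$ of them form a sample without replacement. The function $\zeta_s$ is bounded and its empirical variance tends to one. By the central limit theorem for such samples \cite{hajek}, the conditional law of $\widehat X_1-\widehat X_K$ tends to $\mathcal N(0,1-1/K)$. This is also the law of $X_1-X_K$ given $(\theta^B,X_K)$.

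So in both worlds the sub-density equals $g_k(\widehat X_k)+o_P(1)$, where $g_k$ is the common sub-density of $X_k$ in Step 1 with respect to $\mathcal N(0,1/k)$. Under the reference measure, $\widehat X_k$ converges in law to $\mathcal N(0,1/k)$. By Fatou's lemma, the integral of the minimum of the two sub-densities, summed over $k$, tends to one. This proves the claim.

\emph{Step 3: the margin.} Let $V_\theta$ be the value of $\pi$ at $\nu$ under the perturbed transition probabilities. The value is a smooth function of these probabilities, so
\[
\sqrt j\,(V_\theta-V_0)\to\sum_sw_s\theta_s,\qquad
\sqrt j\,\Lambda_1(n)\to\sum_sw_sk_s^{-1/2},
\]
uniformly for bounded $\theta$. Divide by $\sum_sw_s=\Lambda_1(m)$. In each world, the resulting weighted averages have variance at most $C_K/R^2$, where $C_K$ depends only on $K$.

Let $\eta$ be one quarter of the gap in the inequality \eqref{eq:bias}. By Chebyshev's inequality, for large $R$ and $j$, each of the following fails with probability at most $\delta/5$:
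\[
\frac{\sqrt j(V_\theta-V_0)}{\Lambda_1(m)}\le\E\theta^B+\eta\ \text{ in world B},
\]
\[
\frac{\sqrt j(V_\theta-V_0)}{\Lambda_1(m)}\ge\E\theta^A-\eta
\quad\text{and}\quad
\frac{\sqrt j\,z_K\Lambda_1(n)}{\Lambda_1(m)}\le z_K\E k^{-1/2}+\eta\ \text{ in world A}.
\]
Validity gives $\ell\le V_\theta$ in world B with probability at least $1-\delta$. Since $\ell$ is count-based, Step 2 shows that $\sqrt j(\ell-V_0)/\Lambda_1(m)\le\E\theta^B+\eta$ holds in world A with probability at least $1-6\delta/5-o(1)$. Hence
\[
\P_A\big(V_\theta-\ell\ge z_K\Lambda_1(n)\big)\ge1-8\delta/5-o(1).
\]
Restrict $\theta$ to a fixed bounded set of probability at least $1-\delta/5$. For large $j$, some realization of $(\theta,k)$ in this set satisfies \eqref{eq:lower}.
\end{proof}

\end{document}
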